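# Limits of Testing for Heterogeneous Treatment Effects under Arbitrary Carryover

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatio-temporal causal estimands that permit arbitrary carryover are functions of the realized history. We show that this dependence limits the power of every test of effect heterogeneity. We use the framework of Zhou, Imai, Lyall and Papadogeorgou (2024), with a known propensity score, bounded weights having a stable mean square, bounded event counts, and a time-invariant moderator. For a working model with $L\ge2$ non-intercept terms, we construct a prior on local alternatives under which the size of the heterogeneity converges to $2\sqrt{L-1}$ standard errors, while the data have exactly the no-effect distribution. This is impossible at $2\sqrt L$ standard errors. Letting first the number of periods $n$ and then $L$ grow, the best guaranteed power at $2\sqrt L+x$ standard errors, $x\ge0$, is $\Phi(\sqrt2x-z_\alpha)$. The chi-square test of Zhou et al. attains it. Nonrandom effects, in contrast, are detectable at order $L^{1/4}$ standard errors. We also treat $s$-Hölder effect curves of one moderator, with i.i.d. treatments and outcome laws near a uniform baseline. If carryover has range $\ell$, the minimax detection rate is $\max\{n^{-2s/(4s+1)},\ \ell^{1/(4s+2)}n^{-1/2}\}$.

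## 1 Introduction

Many studies follow one region over a long period and ask where a treatment matters most. In such data, a treatment can alter outcomes at distant places and much later times. Zhou et al. (2024) estimate conditional average treatment effects (CATEs) without restricting either kind of dependence. They regress pixel-level effects on $L$ functions of a moderator in each period, average the coefficients over time, and test whether the average vanishes using a chi-square statistic. They study the level of this test and leave flexible second-stage models for future research.

How much heterogeneity is needed before it can be detected? Asymptotic normality suggests the usual answer: a coefficient vector lying $r$ standard errors from zero should give the power of a noncentral chi-square test with noncentrality $r^2$. That calculation treats the estimand as a constant. Under carryover, the effect in one period depends on earlier treatments and outcomes, so the estimand can respond to the error in its own estimate.

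We show that the usual answer then fails, and that no other test can restore it. Our first two results assume a known propensity score, bounded and stable weights, bounded event counts, a time-invariant moderator, and $L\ge2$.

First, heterogeneity of size $2\sqrt{L-1}$ can be completely hidden (Theorem 1). We give a family of local alternatives of this limiting size whose mixture equals the no-effect distribution of the entire record. For $L=5$, the usual calculation predicts power of about 0.89 at level 0.05. No test can guarantee power above 0.05.

Second, the test of Zhou et al. is close to the best possible (Theorem 2). Our upper bound for all tests and our lower bound for their test have the same limit as $L\to\infty$. At $L=5$ and level 0.05, their test guarantees 80% power at an effect size within 5% of the smallest size at which any test can do so.

Third, we find the price of a nonparametric second stage (Theorem 3). Here we assume i.i.d. treatments, outcome laws near a uniform baseline, and an $s$-Hölder CATE curve in each of the $n$ periods. The classical testing rate $n^{-2s/(4s+1)}$ survives exactly when the range of carryover is $O(n^{(2s+1)/(4s+1)})$. Under unrestricted carryover it slows to $n^{-s/(2s+1)}$, the classical rate for estimating the whole curve.

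**Related Literature.** History-dependent estimands for a single time series were developed by Bojinov and Shephard (2019) and, for point patterns, by Papadogeorgou et al. (2022). Dempsey and Huch (2025) show that the errors of lagged estimators need not be martingale differences, and supply central limit theorems that account for their serial covariances. These papers do not bound the power of arbitrary tests. Gao et al. (2026) use indistinguishable mixtures to prove that exposure mappings cannot be tested. Our hypothesis instead concerns a parameter that is estimable at rate $n^{-1/2}$.

For independent data, Crump et al. (2008) develop series tests of effect heterogeneity, and Ingster and Suslina (2003) present the minimax theory behind the order $L^{1/4}$ and the rate $n^{-2s/(4s+1)}$. The closest lower bound we know is that of Garg et al. (2023). They show that testing the average of non-identical distributions, from one draw of each, requires a sample size linear in the support size. Their hard distributions sit on one or two points. In our setting every period's effect is small or smooth, and nonrandom variation over time causes no loss. Canonne et al. (2023) separate oblivious from adaptive contamination in mean testing, where the target is fixed and some observations are corrupted.

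Our construction draws on several known ideas. Its recursion is a posterior matching scheme (Horstein, 1963; Shayevitz and Feder, 2011; Ma and Coleman, 2011), built from the triangular transformation of Rosenblatt (1952). A drift that is invisible to an observer appears in the insider trading model of Kyle (1985) and in stealthy attacks on control systems (Bai et al., 2015). Undetectable reversal of noise appears in all-pass time series (Breidt et al., 2001) and in Guo et al. (2017). Moving orthogonally to the current position, so that the radius grows deterministically, is a device from games for curvature flow (Kohn and Serfaty, 2006). To our knowledge, the resulting power bounds and the range-dependent rate are new.

## 2 The Testing Problem

### 2.1 Setup

Fix the number $M$ of periods over which an intervention acts. The record consists of treatment and outcome point patterns $(W_t,Y_t)$ on a region $\Omega$ over $T$ periods. We label the periods $2-M,\dots,n$, so that the $n=T-M+1$ periods entering the estimator are $1,\dots,n$. Let $\mathcal F_t$ be generated by the record through period $t$, and let $\mathcal F_t^-=\mathcal F_{t-1}\vee\sigma(W_t)$. The propensity score $e_t$ is the density of $W_t$ given $\mathcal F_{t-1}$. We take it as known, which only strengthens the impossibility results.

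Fix a baseline distribution $Q$ of outcome patterns. An *outcome law* $g$ specifies the density $g_t$ of $Y_t$ with respect to $Q$, given $\mathcal F_t^-$. This density may depend on the whole history and the whole current treatment pattern. The same densities govern outcomes under an intervention, so there is no unmeasured confounding. Let $\mathcal G(\kappa)$ be the set of outcome laws with $|g_t-1|\le\kappa$ everywhere. We write $P_0$ for the distribution of the record when $g_t\equiv1$. Under $P_0$, treatment has no effect.

### 2.2 Causal estimands

Consider two stochastic interventions, which draw $M$ consecutive treatments independently from densities $f'$ and $f''$. Define

$$
\rho_t'=\prod_{i=t-M+1}^t\frac{f'(W_i)}{e_i(W_i)},\qquad
\rho_t''=\prod_{i=t-M+1}^t\frac{f''(W_i)}{e_i(W_i)},\qquad d_t=\rho_t''-\rho_t'.
$$

Divide $\Omega$ into pixels, and let $N(y)$ be the vector of pixel counts of a pattern $y$. The full-rank matrix $Z$ has one row per pixel, containing an intercept and $L$ functions of a time-invariant moderator. Let $b(y)\in\mathbb R^L$ collect the non-intercept entries of $(Z^\top Z)^{-1}Z^\top N(y)$. By inverse probability weighting, the non-intercept coefficients of the projected CATE and their time average are

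$$
\beta_t^*=\mathbb E\{d_t\,b(Y_t)\mid\mathcal F_{t-M}\},\qquad \bar\beta^*=\frac1n\sum_{t=1}^n\beta_t^*. \tag{1}
$$

This definition averages over outcome noise inside the intervention window, as do the simulations of Zhou et al. Their formal framework conditions on all potential outcomes. Section 3.3 transfers our bound to that version.

### 2.3 Assumptions

Fix any sequence $\kappa_n\to0$ with $\sqrt n\,\kappa_n\to\infty$. The divergence may be arbitrarily slow, so $\mathcal G(\kappa_n)$ need be only slightly larger than the usual local neighborhood.

**Assumption 1.** For some $c_W>0$, we have $e_t\ge c_W\max(f',f'')$ in every period.

**Assumption 2.** Outcome patterns contain a bounded number of events, and $\Gamma=\operatorname{Cov}_Q\{b(Y)\}$ is nonsingular.

**Assumption 3.** There is $\sigma>0$ such that $n^{-1}\sum_{1\le t\le un}d_t^2\to u\sigma^2$ in probability for each $u\in[0,1]$, along every sequence of outcome laws in $\mathcal G(\kappa_n)$.

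These parallel the overlap, boundedness and variance conditions of Zhou et al. Given Assumption 1, Assumption 3 holds whenever treatments are i.i.d. and the two interventions differ.

### 2.4 Statistical test of no heterogeneous treatment effect

Let $\bar\rho'$ be the average of the $\rho_t'$, let $\xi'$ be the average of the one-period weights $f'(W_t)/e_t(W_t)$, and put $\hat\beta'=\sum_t\rho_t'b(Y_t)/\sum_t\rho_t'$. Define $\bar\rho''$, $\xi''$ and $\hat\beta''$ in the same way. The Hájek estimator of Zhou et al. is $\bar\beta=\hat\beta''-\hat\beta'$. Their stabilized variance estimator is $\hat\Sigma=n^{-1}\sum_t\hat A_t\hat A_t^\top$, where

$$
\hat A_t=\rho_t''\Big\{\frac{b(Y_t)}{\bar\rho''}-\frac{\hat\beta''}{(\xi'')^M}\Big\}-\rho_t'\Big\{\frac{b(Y_t)}{\bar\rho'}-\frac{\hat\beta'}{(\xi')^M}\Big\}.
$$

Let $\chi_L$ denote the length of a standard normal vector in $\mathbb R^L$. For $\alpha\in(0,1)$, write $\chi_{L,\alpha}$ for its upper $\alpha$ quantile and $z_\alpha$ for that of $N(0,1)$. The test rejects $\bar\beta^*=0$ when $T_c=n\bar\beta^\top\hat\Sigma^{-1}\bar\beta$ exceeds $\chi_{L,\alpha}^2$.

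**Proposition 1.** *Suppose Assumptions 1–3 hold, and let $\Sigma=\sigma^2\Gamma$. Along every sequence of outcome laws in $\mathcal G(\kappa_n)$,*

$$
\sqrt n(\bar\beta-\bar\beta^*)\overset d\to N(0,\Sigma),\qquad \hat\Sigma\overset p\to\Sigma .
$$

We prove this directly, so the serial covariance issue raised by Dempsey and Huch (2025) does not affect our results. The proposition shows that the confidence sets of Zhou et al. have asymptotically exact coverage in this class. The loss of power below is therefore not due to a conservative variance bound. Proofs of all results are in the appendix.

## 3 Limits on Power

### 3.1 Undetectable heterogeneity

We measure heterogeneity in standard errors by

$$
\Delta=\big(n\,\bar\beta^{*\top}\Sigma^{-1}\bar\beta^*\big)^{1/2}.
$$

An *alternative at distance $r$* is a sequence of outcome laws in $\mathcal G(\kappa_n)$ along which $\Delta\to r$ in probability. If $\bar\beta^*$ is nonrandom, Proposition 1 gives $T_c$ a noncentral chi-square limit with noncentrality $r^2$. This covers i.i.d. treatments with outcome densities that depend only on the period and the last $M$ treatments. Longer carryover changes the conclusion.

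**Theorem 1.** *Suppose Assumptions 1–3 hold and $L\ge2$.*

*(a) If $0<r\le2\sqrt{L-1}$, there are priors on $\mathcal G(\kappa_n)$ under which $\Delta\to r$ in probability and the record has marginal distribution exactly $P_0$ for every $n$.*

*(b) No such priors exist if $r\ge2\sqrt L$.*

*(c) Let $r>0$, and let $\Psi_n$ be any tests with $\limsup_n\mathbb E_0\Psi_n\le\alpha$. There is an alternative at distance $r$ along which*

$$
\limsup_{n\to\infty}\mathbb E\Psi_n\le\Phi\Big\{\sqrt2\,\big(r-2\sqrt{L-1}\big)_+-z_\alpha\Big\}.
$$

The tests in (c) may use the full record and may know $Q$. They need to control their level only under the single distribution $P_0$.

The mechanism is easiest to see in one coordinate. Let $a_t$ be the standardized contribution of period $t$ to the estimator. Tilt the outcome distribution by the factor $1+\eta V_ta_t$, which creates an effect of about $\eta V_t$. Let the state $V_t\in(-1,1)$ respond to the data through

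$$
V_{t+1}=V_t-\tfrac12\eta a_t(1-V_t^2). \tag{2}
$$

The derivative of this update is $1+\eta V_ta_t$, the likelihood factor itself. The likelihood ratio of the record is therefore $\partial V_{n+1}/\partial V_1$. Since the update fixes $\pm1$, this ratio averages to exactly one when $V_1$ is uniform.

Meanwhile, $\log\{(1+V_t)/(1-V_t)\}$ changes by about $-\eta a_t+\eta^2V_t/2$ in each period, and remains bounded in probability. Summing gives $\sum_t\eta V_t\approx2\sum_ta_t$. The estimate is distributed as pure noise, and the true effect is twice the estimate. We apply this mechanism in the $L-1$ directions orthogonal to the effect accumulated so far, which makes the final length deterministic in the limit.

### 3.2 Asymptotic optimality of the chi-square test

The *guaranteed power* of a sequence of tests at distance $r$ is the infimum of $\liminf_n\mathbb E\Psi_n$ over alternatives at that distance. Let $\pi_L(r)$ be the guaranteed power of the test in Section 2.4. Let $\pi_L^*(r)$ be the supremum of guaranteed power over all tests with $\limsup_n\mathbb E_0\Psi_n\le\alpha$.

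**Theorem 2.** *Under the conditions of Theorem 1, for every $r>0$,*

$$
\Pr(\chi_L<r-\chi_{L,\alpha})\le\pi_L(r)\le\pi_L^*(r)\le\Phi\Big\{\sqrt2\,\big(r-2\sqrt{L-1}\big)_+-z_\alpha\Big\}. \tag{3}
$$

*Consequently, for any sequence of models satisfying these conditions with $L\to\infty$, and every $x\ge0$,*

$$
\lim_{L\to\infty}\pi_L(2\sqrt L+x)=\lim_{L\to\infty}\pi_L^*(2\sqrt L+x)=\Phi(\sqrt2x-z_\alpha).
$$

The constant 2 has a geometric reading. The acceptance region has radius about $\sqrt L$, and so does the estimation error. An error pointing directly against the effect can therefore hide an effect of size about $2\sqrt L$. Theorem 1 shows that carryover can produce this alignment without leaving a trace elsewhere in the data.

### 3.3 Fixed potential outcomes

For a fixed array of potential outcomes $\{Y_t(\bar w_t)\}$, let $\beta_t^\dagger$ be the coefficient in (1) with the expectation taken over treatments only. Its time average $\bar\beta^\dagger$ is the estimand in the formal framework of Zhou et al.

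**Proposition 2.** *Suppose Assumptions 1 and 2 hold and $0<\kappa\le1$. The record under any $g\in\mathcal G(\kappa)$ can be generated by drawing an array of potential outcomes at the outset and then assigning treatments by $e_t$, in such a way that*

$$
n\,\mathbb E\|\bar\beta^\dagger-\bar\beta^*\|^2\le C\kappa,
$$

*where $C$ depends only on $M$ and $\sup\|b\|$. Hence, under the conditions of Theorem 1, parts (a) and (c) hold with fixed arrays in place of outcome laws and $\bar\beta^\dagger$ in place of $\bar\beta^*$. The arrays can be chosen so that $\hat\Sigma\to\Sigma$ in probability.*

Since $P_0$ is a mixture of arrays with no treatment effect, the bound applies to every test that is valid under Fisher's sharp null.

## 4 Nonparametric Heterogeneity and the Range of Carryover

We now remove the pixels and the working model. Let the moderator be a function $R:\Omega\to[0,1]$ that is uniformly distributed under normalized area.

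**Assumption 4.** Assumption 1 holds with $e_t$ equal to a fixed density, so treatments are i.i.d., and the two interventions differ. Under $Q$, a pattern consists of a fixed number $N_0\ge1$ of independent uniform locations.

For $z\in L^2[0,1]$, let $y[z]$ be the sum of $z\circ R$ over the events of $y$. For $g\in\mathcal G(1/2)$, the CATE curve $\tau_t$ is defined by

$$
\int_0^1z\,\tau_t=\mathbb E\{d_t\,Y_t[z]\mid\mathcal F_{t-M}\}\quad\text{for all }z .
$$

Let $\bar\tau=n^{-1}\sum_t\tau_t$, and measure heterogeneity by $H=\|\bar\tau-\int\bar\tau\|_{L^2}$.

Fix $s>0$ and a Hölder ball of smoothness $s$ and positive radius, centered at zero. For $M\le\ell\le T$, let $\mathcal C_\ell$ consist of the laws in $\mathcal G(1/2)$ under which every $\tau_t$ lies in this ball and is independent of $\mathcal F_{t-\ell}$. We call $\ell$ the *range of carryover*. The independence condition holds, for example, if outcome densities depend only on the last $\ell$ treatments. When $\ell=M$, the curves are nonrandom but may vary freely over time. When $\ell=T$, the condition is vacuous.

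Because $H$ is random, we define the minimax testing risk as

$$
\mathcal R_n(\varepsilon)=\inf_\Psi\Big\{\sup_{g\in\mathcal C_\ell}P_g(\Psi=1,\,H=0)+\sup_{g\in\mathcal C_\ell}P_g(\Psi=0,\,H\ge\varepsilon)\Big\}.
$$

**Theorem 3.** *Suppose Assumption 4 holds. For any sequence $\ell=\ell_n$ with $M\le\ell\le T$, let*

$$
\varepsilon_n^*=\max\big\{n^{-2s/(4s+1)},\ \ell^{1/(4s+2)}n^{-1/2}\big\}.
$$

*Then $\mathcal R_n(\varepsilon_n)\to0$ if $\varepsilon_n/\varepsilon_n^*\to\infty$, and $\mathcal R_n(\varepsilon_n)\to1$ if $\varepsilon_n/\varepsilon_n^*\to0$.*

The test attaining this rate uses $s$ and $\ell$. It estimates the first $\ell^{1/(2s+1)}$ series coefficients directly. Beyond these, smoothness makes feedback too weak to hide a signal of the relevant size, and the test uses products of observations at least $\ell$ periods apart.

## 5 Numerical Illustration

The table gives the distance $r$ needed for 80% limiting power at level 0.05. The second column is the usual noncentral chi-square calculation. The last two columns invert the bounds in (3).

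| $L$ | Nonrandom effects | Can be hidden exactly | Necessary for any test | Sufficient for $T_c$ |
|---|---|---|---|---|
| 2 | 3.10 | 2.00 | 3.76 | 4.24 |
| 5 | 3.58 | 4.00 | 5.76 | 6.03 |
| 10 | 4.03 | 6.00 | 7.76 | 7.95 |
| 20 | 4.58 | 8.72 | 10.48 | 10.61 |

Zhou et al. use five non-intercept terms in their analysis of aid per capita. At that dimension, guaranteeing 80% power under carryover requires more than 2.5 times the usual value of $r^2$. At $L=20$, the factor exceeds five.

## 6 Discussion

Under our assumptions, the chi-square test of Zhou et al. leaves little room for improvement in guaranteed local power, and none in the limit of many basis functions. Its power nevertheless cannot be read from a noncentral chi-square table. The squared effect size that can be reliably detected grows like $4L/n$, compared with order $\sqrt L/n$ for nonrandom effects. Theorem 3 shows how much must be assumed about carryover to recover the classical nonparametric rate.

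These are worst-case statements. Our alternatives depend on $n$ and are calibrated to the weights, and we do not claim that they describe any particular data set. Three questions remain open: the exact value of $\pi_L^*$ for fixed $L$, including $L=1$; the extension of Theorem 3 to history-dependent treatments; and adaptation to unknown $s$ and $\ell$.

# Supplementary Appendix

## A Notation and preliminary results

We write $Q(\cdot)$ for expectation under $Q$. Put $\delta_t=d_t/\sigma$, which is bounded in absolute value by a constant $\bar\delta$. For a bounded $\mathbb R^L$-valued function $\varphi$ with $Q\varphi=0$ and $Q(\varphi\varphi^\top)=I$, define

$$
a_t=\delta_t\varphi(Y_t),\quad \tilde\theta_t=\mathbb E(a_t\mid\mathcal F_t^-),\quad \theta_t=\mathbb E(a_t\mid\mathcal F_{t-M}),\quad X=\frac1{\sqrt n}\sum_{t=1}^na_t,\quad\Theta=\frac1{\sqrt n}\sum_{t=1}^n\theta_t .
$$

Appendices B and D use $\varphi=\Gamma^{-1/2}(b-Qb)$. Since $\mathbb E(d_t\mid\mathcal F_{t-M})=0$, this choice gives $\theta_t=\Sigma^{-1/2}\beta_t^*$ and $\Delta=\|\Theta\|$.

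We use the following martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device). If a martingale difference array has increments uniformly of order $n^{-1/2}$, and its summed conditional covariances converge in probability to a constant matrix, then its sum converges to the centered normal law with that covariance.

**Lemma A.1.** *If $\zeta_t$ are adapted square-integrable vectors with $\mathbb E(\zeta_t\mid\mathcal F_{t-k})=0$, then $\mathbb E\|\sum_t\zeta_t\|^2\le k\sum_t\mathbb E\|\zeta_t\|^2$.*

**Proof.** Terms in the same residue class modulo $k$ are orthogonal. Apply the Cauchy–Schwarz inequality to the $k$ class sums. ∎

For $g\in\mathcal G(\kappa)$ we have $\tilde\theta_t=\delta_tQ\{(g_t-1)\varphi\}$, so $\|\tilde\theta_t\|\le\bar\delta\kappa$ by Bessel's inequality. Lemma A.1 then gives

$$
\mathbb E\Big\|\Theta-n^{-1/2}\sum_t\tilde\theta_t\Big\|^2\le M\bar\delta^2\kappa^2. \tag{A.1}
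$$

## B Proof of Proposition 1

The vectors $a_t-\tilde\theta_t$ are bounded martingale differences, with covariance $\delta_t^2\{I+O(\kappa_n)\}$ given $\mathcal F_t^-$. By Assumption 3, the central limit theorem and (A.1),

$$
X-\Theta\overset d\to N(0,I). \tag{A.2}
$$

Likewise, $\mathbb E(a_ta_t^\top\mid\mathcal F_t^-)=\delta_t^2\{I+O(\kappa_n)\}$, and boundedness gives $n^{-1}\sum_ta_ta_t^\top\to I$ in probability.

By Lemma A.1, each of $\bar\rho',\bar\rho'',\xi',\xi''$ equals $1+O_p(n^{-1/2})$. Moreover,

$$
\hat\beta'-Qb=\frac1{\bar\rho'}\cdot\frac1n\sum_t\rho_t'\{b(Y_t)-Qb\}.
$$

The last average is $O_p(\kappa_n+n^{-1/2})$, as one sees by conditioning each term on $\mathcal F_t^-$. Replacing $\bar\rho'$ by one therefore changes the right side by $o_p(n^{-1/2})$. The same holds for $\hat\beta''$. Hence $\sqrt n\,\Sigma^{-1/2}\bar\beta=X+o_p(1)$, and (A.2) proves the first claim.

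Both $\hat\beta'$ and $\hat\beta''$ converge to $Qb$. Thus $\max_t\|\hat A_t-\Sigma^{1/2}a_t\|\to0$ in probability, which proves the second claim. ∎

These limits hold along every sequence in $\mathcal G(\kappa_n)$. They are therefore uniform over the class and also hold under priors on it.

## C The feedback construction

Let $B_1,\dots,B_J$ be consecutive disjoint intervals in $\{1,\dots,n\}$. To block $j$ attach an $L\times L'$ matrix $U_j$ with orthonormal columns and a vector $m_j$ with $U_j^\top m_j=0$. Both may be functions of the record before that block. Fix $\eta>0$, and suppose that constants $\omega\le1/4$ and $\nu$ satisfy, for all $y,j,l$ and all records,

$$
\bar\delta\,\big\{|\langle m_j,\varphi(y)\rangle|+\eta\|U_j^\top\varphi(y)\|_1\big\}\le\omega,\qquad Q\big|(U_j^\top\varphi)_l\big|\le\nu .
$$

We define outcome laws indexed by $v=(v_1,\dots,v_J)$, where $v_j\in(-1,1)^{L'}$. Outside the blocks, set $g_t=1$. In the first period of block $j$, set $V_t=v_j$. For $t\in B_j$, let

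$$
g_t(y)=1+\delta_t\langle m_j+\eta U_jV_t,\ \varphi(y)\rangle . \tag{A.3}
$$

After $Y_t$ is drawn, put $x_t=U_j^\top a_t$ and $D_{t,0}=1+\langle m_j,a_t\rangle$. For $l=1,\dots,L'$, define

$$
D_{t,l}=D_{t,l-1}+\eta V_{t,l}x_{t,l},\qquad \epsilon_{t,l}=\frac{\eta x_{t,l}}{D_{t,l-1}},\qquad V_{t,l}^+=V_{t,l}-\tfrac12\epsilon_{t,l}(1-V_{t,l}^2).
$$

Within a block, set $V_{t+1}=V_t^+$. Write $v_j^+$ for the value of $V_t^+$ in the last period of block $j$.

We have $|D_{t,l}-1|\le\omega$ and $|\epsilon_{t,l}|\le1/3$. For such $\epsilon$, the map $V\mapsto V-\epsilon(1-V^2)/2$ is an increasing bijection of $(-1,1)$. The state therefore stays in the cube, and each $v$ defines a law in $\mathcal G(\omega)$.

**Lemma A.2.** *Draw $v$ uniformly and then generate the record from (A.3).*

*(a) The record has density $\Lambda=\prod_j\prod_{t\in B_j}(1+\langle m_j,a_t\rangle)$ with respect to $P_0$. The vector $v^+$ is uniform and independent of the record.*

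*(b) We have*

$$
\Theta=\frac1{\sqrt n}\sum_{j=1}^J\sum_{t\in B_j}\big(2U_jU_j^\top a_t+\delta_t^2m_j\big)+\mathcal E,
$$

*where, for a constant $C$ depending only on $M$ and $\bar\delta$,*

$$
(\mathbb E\|\mathcal E\|^2)^{1/2}\le C\sqrt{L'}\,\Big(\frac{\sqrt J}{\eta\sqrt n}+\omega+\sqrt n\,\omega^2\nu\Big).
$$

**Proof of (a).** Fix the record, which fixes all $U_j$, $m_j$ and $a_t$. The quantity $\epsilon_{t,l}$ depends only on the first $l-1$ coordinates of $V_t$. Hence $V_t\mapsto V_t^+$ is a triangular diffeomorphism of the cube, with determinant

$$
\prod_l(1+\epsilon_{t,l}V_{t,l})=\prod_l\frac{D_{t,l}}{D_{t,l-1}}=\frac{g_t(Y_t)}{D_{t,0}} .
$$

The propensity factors cancel in the likelihood ratio of the law indexed by $v$ against $P_0$. By the chain rule, this ratio is

$$
\prod_tg_t(Y_t)=\Lambda\,\det(\partial v^+/\partial v).
$$

Changing variables from $v$ to $v^+$ proves both assertions.

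**Proof of (b).** Let $\lambda(V)=\log\{(1+V)/(1-V)\}$, applied to vectors coordinatewise. Fix $v$, $t$ and $l$. Drop the subscripts and write $D=D_{t,l-1}$. Factoring $1+V^+$ and $1-V^+$ gives

$$
\lambda(V^+)-\lambda(V)=\log\{1-\tfrac12\epsilon(1-V)\}-\log\{1+\tfrac12\epsilon(1+V)\}=-\epsilon+\tfrac12\epsilon^2V+O(|\epsilon|^3).
$$

Substitute $\epsilon=\eta x/D$, and use $|D-1|\le\omega$ and $\eta|x|\le\omega$. This yields

$$
\lambda(V^+)-\lambda(V)=\eta\{-x+\zeta+O(\omega^2|x|)\},\qquad \zeta=x\,(D-1+\tfrac12\eta Vx),
$$

with an absolute implied constant and $|\zeta|\le\omega|x|$.

Condition on $\mathcal F_t^-$. If $Y_t$ had law $Q$, the coordinates of $x_t$ would be uncorrelated with each other and with $\langle m_j,a_t\rangle$, and each would have mean zero and variance $\delta_t^2$. The mean of $\zeta$ would then be $\eta\delta_t^2V/2$. Changing the law to $g_tQ$ alters this mean by at most $\omega\,Q|\zeta|\le\bar\delta\omega^2\nu$. In vector form, it follows that

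$$
\eta\delta_t^2V_t=2x_t+\frac2\eta\{\lambda(V_t^+)-\lambda(V_t)\}+\gamma_t, \tag{A.4}
$$

where the remainder satisfies

$$
|\mathbb E_v(\gamma_{t,l}\mid\mathcal F_t^-)|\le C\omega^2\nu,\qquad \mathbb E_v(\gamma_{t,l}^2\mid\mathcal F_t^-)\le C\omega^2 .
$$

By (A.3), $\tilde\theta_t=\delta_t^2(m_j+\eta U_jV_t)$ on block $j$, and $\tilde\theta_t=0$ outside the blocks. Multiply (A.4) by $U_j$ and sum. The terms in $\lambda$ telescope within blocks, so

$$
\mathcal E=\Big(\Theta-\frac1{\sqrt n}\sum_t\tilde\theta_t\Big)+\frac1{\sqrt n}\sum_j\sum_{t\in B_j}U_j\gamma_t+\frac2{\eta\sqrt n}\sum_jU_j\{\lambda(v_j^+)-\lambda(v_j)\}.
$$

The first term has $L^2$ norm at most $C\omega$ by (A.1). Splitting $\gamma_t$ into its conditional mean and a martingale difference bounds the second by $C\sqrt{L'}(\sqrt n\,\omega^2\nu+\omega)$.

For the third, $\lambda$ maps a uniform variable to a standard logistic variable, with mean zero and variance $\pi^2/3$. The vector $v_j$ is independent of $(U_1,\dots,U_j,v_1,\dots,v_{j-1})$, because it is not used before block $j$. By (a), $v^+$ is independent of all the $U_j$. Therefore both $\sum_jU_j\lambda(v_j)$ and $\sum_jU_j\lambda(v_j^+)$ have mean squared norm $JL'\pi^2/3$. ∎

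## D Limits on power

### D.1 Proof of Theorem 1(a) and (c)

Put $c=\min(r,2\sqrt{L-1})$, $k=r-c$ and $u=c^2/\{4(L-1)\}$. Note that $u=1$ whenever $k>0$. We first hold the number of blocks $J$ fixed.

**Step 1: target radii.** Let $r_j=c(j/J)^{1/2}+k(j/J)^{3/2}$, so that $r_0=0$ and $r_J=r$. Define $\mu_j\ge0$ by

$$
r_j^2=(r_{j-1}+\mu_j)^2+c^2/J. \tag{A.5}
$$

Expanding this equation gives

$$
2r_{j-1}\mu_j+\mu_j^2=\int_{(j-1)/J}^{j/J}(4ckx+3k^2x^2)\,dx\le\frac{4k\,r_j}J\sqrt{j/J}.
$$

In particular, every $\mu_j$ is zero when $k=0$. In general $\mu_1^2\le4kr/J^2$. For $j\ge2$, the inequality $r_j/r_{j-1}\le\{j/(j-1)\}^{3/2}$ gives

$$
\mu_j\le\frac{2k}J\sqrt{j/J}\,\Big(\frac j{j-1}\Big)^{3/2}.
$$

Consequently,

$$
h_J^2:=J\sum_j\mu_j^2\le2k^2+O(1/J),\qquad \frac{\mu_j}{r_{j-1}}\le\frac{8k}{cJ}\quad(j\ge2). \tag{A.6}
$$

**Step 2: the prior.** Let $B_j=\{t:(j-1)un/J<t\le jun/J\}$, $L'=L-1$ and $\eta=\kappa_n^{1/2}n^{-1/4}$. Start with $S_0=0$. Given $S_{j-1}$, let $\hat S_{j-1}$ be its direction, or a fixed unit vector if $S_{j-1}=0$. Choose $U_j$ measurably so that its columns form an orthonormal basis of $\hat S_{j-1}^\perp$. Set

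$$
m_j=\frac{J\mu_j}{\sqrt n}\hat S_{j-1},\qquad S_j=S_{j-1}+\mu_j\hat S_{j-1}+\frac2{\sqrt n}U_jU_j^\top\sum_{t\in B_j}a_t .
$$

The matrix $U_j$ and the vector $m_j$ depend only on the record before block $j$, as Appendix C requires.

We have $\eta\sqrt n\to\infty$, $\eta^2\sqrt n\to0$ and $\eta=o(\kappa_n)$. We may therefore take $\nu=1$ and $\omega=O(\eta)$, and the laws (A.3) belong to $\mathcal G(\kappa_n)$ for large $n$. Write $\bar{\mathbb E}$ for expectation under the uniform prior on $v$. Lemma A.2(b) and Assumption 3 give $\Theta=S_J+o_p(1)$ under this prior.

**Step 3: the size of the effect.** By orthogonality,

$$
\|S_j\|^2=(\|S_{j-1}\|+\mu_j)^2+\frac4n\Big\|\sum_{t\in B_j}U_j^\top a_t\Big\|^2 .
$$

By Lemma A.2(a), the record follows the outcome law with densities $1+\delta_t\langle m_j,\varphi\rangle$ on block $j$. Under that law, the vectors $U_j^\top a_t$ are martingale differences because $U_j^\top m_j=0$. Their conditional covariances are $\delta_t^2\{I+O(n^{-1/2})\}$. The $J$ block sums, divided by $\sqrt n$, thus converge jointly to independent $N(0,uI_{L-1}/J)$ vectors.

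It follows that $\Delta$ converges in distribution to $s_J$, where $s_0=0$, $s_j\ge0$, and

$$
s_j^2=(s_{j-1}+\mu_j)^2+q_j .
$$

Here the $q_j$ are independent copies of $(4u/J)\chi_{L-1}^2$. They have mean $c^2/J$ and variance $O(J^{-2})$. Subtracting (A.5) and summing,

$$
s_j^2-r_j^2=\sum_{i\le j}(q_i-c^2/J)+2\sum_{2\le i\le j}\mu_i(s_{i-1}-r_{i-1}).
$$

Now use $|s_i-r_i|\le|s_i^2-r_i^2|/r_i$, the second bound in (A.6), and the discrete Gronwall inequality. With Kolmogorov's maximal inequality, they give

$$
|s_J^2-r^2|\le e^{16k/c}\max_j\Big|\sum_{i\le j}(q_i-c^2/J)\Big|=O_p(J^{-1/2}).
$$

Hence

$$
\lim_{J\to\infty}\limsup_{n\to\infty}\bar{\mathbb E}\min(|\Delta-r|,1)=0. \tag{A.7}
$$

If $k=0$, then $\Lambda\equiv1$, and letting $J=J_n\to\infty$ slowly enough proves (a). For the finitely many $n$ at which the construction is unavailable, use the point mass at $g\equiv1$.

**Step 4: power.** Under $P_0$, the variables $\langle m_j,a_t\rangle$ are martingale differences of order $n^{-1/2}$. Their conditional variances sum to $h_J^2+o_p(1)$, and so do their squares. Expanding the logarithm gives $\log\Lambda\overset d\to N(-h_J^2/2,h_J^2)$.

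For any $K>0$,

$$
\bar{\mathbb E}\Psi_n\le K\,\mathbb E_0\Psi_n+\mathbb E_0(\Lambda-K)_+=K\,\mathbb E_0\Psi_n+1-\mathbb E_0\min(\Lambda,K).
$$

Taking $K=\exp(h_Jz_\alpha-h_J^2/2)$ and passing to the limit gives $\limsup_n\bar{\mathbb E}\Psi_n\le\Phi(h_J-z_\alpha)$. By (A.6) and (A.7), we can let $J_n\to\infty$ so slowly that

$$
\limsup_n\bar{\mathbb E}\Psi_n\le\Phi(\sqrt2k-z_\alpha),\qquad \bar{\mathbb E}\min(|\Delta-r|,1)\le\iota_n^2
$$

for some positive sequence $\iota_n\to0$.

**Step 5: a nonrandom alternative.** By averaging, for each $n$ there is a value of $v$ with

$$
\mathbb E_v\Psi_n+\iota_n^{-1}\mathbb E_v\min(|\Delta-r|,1)\le\bar{\mathbb E}\Psi_n+\iota_n .
$$

Both terms on the left are nonnegative. The selected laws therefore form an alternative at distance $r$ and satisfy the bound in (c). ∎

### D.2 Proof of Theorem 1(b)

Suppose such priors exist. Then $X\overset d\to N(0,I)$ because the record has law $P_0$, and $X-\Theta\overset d\to N(0,I)$ by (A.2). The triangle inequality gives

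$$
\min(\Delta,r)\le\min(\|X\|,r)+\min(\|X-\Theta\|,r).
$$

Taking expectations and limits yields $r\le2\,\mathbb E\chi_L<2\sqrt L$. ∎

### D.3 Proof of Theorem 2

Along an alternative at distance $r$, Appendix B gives

$$
\sqrt{T_c}=\|X\|+o_p(1)\ge r-\|X-\Theta\|+o_p(1).
$$

With (A.2), this proves the first inequality in (3). The second holds because the test has limiting level $\alpha$ under $P_0$. The third is Theorem 1(c).

As $L\to\infty$, we have $\sqrt2(\chi_L-\sqrt L)\overset d\to N(0,1)$, so $\chi_{L,\alpha}=\sqrt L+z_\alpha/\sqrt2+o(1)$. At $r=2\sqrt L+x$, both ends of (3) therefore converge to $\Phi(\sqrt2x-z_\alpha)$. ∎

### D.4 Proof of Proposition 2

Write $g_t=(1-\kappa)+\kappa\tilde g_t$, where $\tilde g_t=1+(g_t-1)/\kappa$ is a density with respect to $Q$. For each period, independently draw $I_t\sim\text{Bernoulli}(\kappa)$, a pattern $Y_t^0\sim Q$, and a uniform variable.

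Define the potential outcomes recursively along every treatment path. If $I_t=0$, set $Y_t(\bar w_t)=Y_t^0$. Otherwise, use the uniform variable to generate $Y_t(\bar w_t)$ from $\tilde g_tQ$, evaluated at the history along $\bar w_t$. Assigning treatments by $e_t$ produces a record with outcome law $g$.

The vector $\beta_t^\dagger$ is bounded, and it is zero when $I_t=0$. Hence $\mathbb E\|\beta_t^\dagger\|^2\le C\kappa$. Let $\mathcal K_t$ be generated by the treatments and the auxiliary draws through period $t$. Then $\beta_t^\dagger$ is $\mathcal K_t$-measurable. Averaging over the auxiliary draws in the last $M$ periods gives $\mathbb E(\beta_t^\dagger\mid\mathcal K_{t-M})=\beta_t^*$. Lemma A.1, applied in this filtration, proves the stated bound.

The priors of Appendix D.1 thus induce priors on arrays with the same law for the record, and replacing $\bar\beta^*$ by $\bar\beta^\dagger$ changes $\Delta$ by $o_p(1)$. This gives (a). For (c), apply Step 5 to arrays, with $|\Delta-r|+\|\hat\Sigma-\Sigma\|$ in place of $|\Delta-r|$. ∎

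## E Proof of Theorem 3

Throughout, $\sigma^2=\mathbb Ed_t^2>0$, and constants do not depend on $n$, $\ell$ or $g$.

### E.1 Upper bound

Choose an orthonormal basis $z_1,z_2,\dots$ of the mean-zero functions in $L^2[0,1]$ such that $\sum_{l>L}\langle\tau,z_l\rangle^2\le CL^{-2s}$ on the Hölder ball. Successively orthonormalizing the piecewise polynomials of degree at most $\lceil s\rceil$ on dyadic partitions gives such a basis, by Taylor's theorem. Put

$$
L_1=\lceil\ell^{1/(2s+1)}\rceil,\qquad L_2=\max\big(L_1,\lceil n^{2/(4s+1)}\rceil\big).
$$

Then $\ell L_1^{-2s}\le L_1$. Also, each of $L_1/n$, $\sqrt{L_2}/n$ and $L_2^{-2s}$ is at most $C(\varepsilon_n^*)^2$.

Let $A_t=(d_tY_t[z_l])_{l\le L_2}$, let $\vartheta_t=(\langle\tau_t,z_l\rangle)_{l\le L_2}$, and put $\xi_t=A_t-\vartheta_t$. Then $\mathbb E(\xi_t\mid\mathcal F_{t-M})=0$. Since $d_t$ is bounded and $g_t\le3/2$, every $\mathcal F_{t-M}$-measurable vector $u$ satisfies

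$$
\mathbb E(\langle u,\xi_t\rangle^2\mid\mathcal F_{t-M})\le C\|u\|^2. \tag{A.8}
$$

**Low and high frequencies.** Let $\bar A^{\rm lo}$ be the time average of the first $L_1$ coordinates of $A_t$. By Lemma A.1 and (A.8), it estimates the corresponding coefficients of $\bar\tau$ with mean squared error at most $CL_1/n$. The coefficients of $\bar\tau$ beyond $L_2$ have squared norm at most $CL_2^{-2s}$.

**Middle frequencies.** Restrict all vectors to the coordinates $L_1<l\le L_2$. Write $\vartheta_t=\mu_t+\zeta_t$, where $\mu_t=\mathbb E\vartheta_t$. Both terms have norm at most $CL_1^{-s}$, and $\zeta_t$ is centered and independent of $\mathcal F_{t-\ell}$. Put $G_t=\sum_{1\le i\le t}(\xi_i+\zeta_i)$, with $G_t=0$ for $t\le0$. Apply Lemma A.1 with lag $M$ to $\xi_t$ and lag $\ell$ to $\zeta_t$. For nonrandom vectors $u_t$, it gives

$$
\mathbb E\|\bar\zeta\|^2\le\frac{CL_1}n,\qquad \mathbb E\|G_t\|^2\le CnL_2,\qquad \mathbb E\Big(\sum_t\langle u_t,\xi_t+\zeta_t\rangle\Big)^2\le CL_1\sum_t\|u_t\|^2. \tag{A.9}
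$$

Define $\mathcal U=n^{-2}\sum_{|t-i|\ge\ell}\langle A_t,A_i\rangle$, summing over ordered pairs in $\{1,\dots,n\}$. Take $u_t=\sum_{i:|t-i|\ge\ell}\mu_i$, so that $\|u_t-n\bar\mu\|\le C\ell L_1^{-s}$. Then

$$
n^2\mathcal U=\sum_t\langle u_t,\mu_t\rangle+2\sum_t\langle u_t,\xi_t+\zeta_t\rangle+2\sum_t\langle G_{t-\ell},\xi_t\rangle+2\sum_t\langle G_{t-\ell},\zeta_t\rangle .
$$

We bound the four sums in turn.

1. The first equals $n^2\|\bar\mu\|^2+O(nL_1)$.
2. By (A.9), the second has second moment at most $CnL_1(n^2\|\bar\mu\|^2+nL_1)$.
3. By Lemma A.1 with lag $M$, (A.8) and (A.9), the third has second moment at most $Cn^2L_2$.
4. In the fourth, $\zeta_t$ is independent of $G_{t-\ell}$. Conditioning on $\zeta_t$ and using the last bound in (A.9) gives $\mathbb E\langle G_{t-\ell},\zeta_t\rangle^2\le CnL_1^{1-2s}$. Lemma A.1 with lag $\ell$ then bounds the second moment of the sum by $Cn^2L_1^2$.

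Together these give $\mathbb E\big|\mathcal U-\|\bar\mu\|^2\big|\le C\varepsilon_n^*(\varepsilon_n^*+\|\bar\mu\|)$. For $a\ge0$, we have $|\sqrt{x_+}-a|\le|x-a^2|^{1/2}$ and $a\,|\sqrt{x_+}-a|\le|x-a^2|$. Use the first inequality when $\|\bar\mu\|\le\varepsilon_n^*$ and the second otherwise. In both cases, $\mathbb E\big|\sqrt{\mathcal U_+}-\|\bar\mu\|\big|\le C\varepsilon_n^*$.

**The test.** Set $\hat H=(\|\bar A^{\rm lo}\|^2+\mathcal U_+)^{1/2}$. The three frequency bounds and the bound on $\bar\zeta$ give $\mathbb E|\hat H-H|\le C\varepsilon_n^*$, uniformly over $\mathcal C_\ell$. By Markov's inequality, rejecting when $\hat H>\varepsilon_n/2$ has risk at most $C\varepsilon_n^*/\varepsilon_n$.

### E.2 Lower bound

Suppose $\varepsilon_n=o(\varepsilon_n^*)$. A constant test shows that $\mathcal R_n\le1$, so it suffices to bound the risk from below.

Let $\psi$ be infinitely differentiable with compact support in $(0,1)$, $\int\psi=0$ and $\int\psi^2=1$. Now take

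$$
z_l(x)=\sqrt L\,\psi(Lx-l+1),\qquad \varphi_l(y)=y[z_l]/\sqrt{N_0},\qquad l=1,\dots,L.
$$

Under $Q$, the vector $\varphi$ has mean zero and identity covariance. It also satisfies $\|\varphi\|_1\le C\sqrt L$ and $Q|\varphi_l|\le C/\sqrt L$.

Consider any law with $g_t=1+\eta\delta_t\langle V_t,\varphi\rangle$ for $t\ge1$, where $V_t\in[-1,1]^L$ is $\mathcal F_{t-1}$-measurable. Since $Q(\varphi_l\,y[z])=\sqrt{N_0}\int z_lz$, we obtain

$$
\theta_t=\eta\,\mathbb E(\delta_t^2V_t\mid\mathcal F_{t-M}),\qquad \tau_t=\sigma\sqrt{N_0}\sum_l\theta_{t,l}z_l,\qquad H=\sigma\sqrt{N_0/n}\,\|\Theta\| .
$$

Here $|\theta_{t,l}|\le\eta$, and the $z_l$ have disjoint supports. Thus $\tau_t$ has Hölder norm at most $C\eta L^{s+1/2}$, and $|g_t-1|\le C\eta\sqrt L$. By passing to subsequences, it is enough to treat two cases.

**Case 1: $\ell=O(n^{(2s+1)/(4s+1)})$.** Here $\varepsilon_n=o(n^{-2s/(4s+1)})$, and we use the classical random-sign prior (Ingster and Suslina, 2003). Take $L=\lceil n^{2/(4s+1)}\rceil$, $\eta=\varepsilon_n/(\sigma\sqrt{N_0L})$ and $V_t\equiv v$, with $v$ uniform on $\{-1,1\}^L$. For each $v$, the curves are nonrandom, $H=\varepsilon_n$, and the law belongs to $\mathcal C_\ell$ for large $n$.

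Given the treatments, the second moment of the mixture likelihood ratio under $P_0$ is

$$
\mathbb E_{v,v'}\prod_t\big(1+\eta^2\delta_t^2\langle v,v'\rangle\big)\le\Big\{\cosh\Big(\eta^2\sum_t\delta_t^2\Big)\Big\}^L\le\exp(Cn^2\varepsilon_n^4/L)\to1,
$$

where $v'$ is an independent copy of $v$. The total variation distance between the mixture and $P_0$ tends to zero. Hence $\mathcal R_n(\varepsilon_n)\to1$.

**Case 2: $\ell/n^{(2s+1)/(4s+1)}\to\infty$.** Partition $\{1,\dots,n\}$ into blocks of length $\ell'=\ell-M+1$, allowing the last to be shorter. There are $J\le2n/\ell'$ blocks. Fix a large constant $K$ and apply Appendix C with

$$
U_j=I,\qquad m_j=0,\qquad \eta=K/\sqrt{\ell'},\qquad L=\lfloor c_K\ell^{1/(2s+1)}\rfloor .
$$

Choose $c_K>0$ small enough that every $\tau_t$ lies in the Hölder ball. We may take $\omega=C\eta\sqrt L$ and $\nu=C/\sqrt L$. Then $\omega\to0$, and $\sqrt n\,\omega^2\nu=O(\sqrt{nL}/\ell)\to0$ by the assumption on $\ell$.

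We next check the range of carryover for each fixed $v$. Suppose $t$ lies in the block starting at $t_0$. Consider the treatments after period $t_0-M$ together with the outcomes in this block. Their successive conditional laws involve no other part of the record, so they are jointly independent of $\mathcal F_{t_0-M}$, and $\tau_t$ is a function of them. Since $t-\ell\le t_0-M$, the law belongs to $\mathcal C_\ell$ for large $n$.

By Lemma A.2, the record has marginal law $P_0$, and

$$
\Theta=2X+\mathcal E,\qquad \mathbb E\|\mathcal E\|^2\le L\{C/K+o(1)\}^2,
$$

where $C$ does not depend on $K$. Under $P_0$ and given the treatments, the $a_t$ are independent and centered, with covariance $\delta_t^2I$ and $\|a_t\|^2\le CL$. Hence $\|X\|^2$ has conditional mean $Ln^{-1}\sum_t\delta_t^2$ and conditional variance at most $C(L+L^2/n)$. Since $L\to\infty$, we get $\|X\|^2/L\to1$ in probability.

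It follows that $\|\Theta\|\ge\sqrt L$ with probability at least $1-C/K^2-o(1)$. On this event, $H\ge\sigma\sqrt{L/n}\ge\varepsilon_n$ for large $n$. Every test therefore has risk at least

$$
P_0(\Psi=1)+P_0(\Psi=0)-C/K^2-o(1)=1-C/K^2-o(1).
$$

Letting $n\to\infty$ and then $K\to\infty$ completes the proof. ∎
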